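\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{corollary}[prop]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newenvironment{Proof}{\par\medskip\noindent{\em Proof.} }{\hfill$\square$\par\medbreak}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\sw}{\mathsf{w}}

\title{Critical weight decay for two-layer neural networks\\
with Lipschitz loss function: a cube root law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much weight decay is needed, in the worst case, to keep the
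moments of the stochastic gradient method bounded in time when both layers of
a two-layer neural network are trained with a Lipschitz loss function and
constant learning rates. For convex losses and arbitrary Lipschitz
activations the critical value is $(\eta_W/2)^{1/3}+O(\eta_W)$, where $\eta_W$
is the learning rate of the output layer, whatever the learning rate
$\eta_V\in[\eta_W,1]$ of the hidden layer. This value is attained by a single
network with two neurons, a smooth activation and the Huber loss. The critical
value drops to $(1+o(1))\sqrt{\eta_V\eta_W}/2$ for activations of softplus
type, and it equals $1$ without convexity. Above these thresholds we obtain
generalization error bounds which are uniform in the training time.
\end{abstract}

\section{Introduction}

When the loss function is unbounded, a generalization bound that can be
evaluated before training requires an a priori estimate on the trained
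weights. Such estimates were obtained by Nguwi and Privault \cite{NP} for the
two-layer network
$$
f(x,v,w)=w^\top\sigma(v^\top x),\qquad
v\in\real^{d_{\rm in}\times d},\quad w\in\real^{d\times d_{\rm out}},
$$
with Lipschitz activation $\sigma$ and Lipschitz loss $l$. Let $(V(T),W(T))$
be the output of the Stochastic Gradient Method (SGM) with weight decay
$\lambda$ and learning rates $\eta_W\leq\eta_V$, and let
$(X_i,Y_i)_{1\leq i\leq n}$ be an i.i.d.\ sample of the data distribution
$\rho$. The generalization error
$$
\varepsilon_{\rm gen}(n,T):=\int l(f(x,V(T),W(T)),y)\,\rho(dx,dy)
-\frac1n\sum_{i=1}^n l(f(X_i,V(T),W(T)),Y_i)
$$
is controlled in \cite{NP} by the moments of $\norm{V(T)}_F\norm{W(T)}_F$. Two
cases are treated there. If $\eta_W=0$, these moments are bounded in $T$ for
every $\lambda>0$. If $\eta_W=\eta_V=\eta$, the bound on the $p$-th moment
contains the factor $(1+(1-\lambda)\eta)^{2pT}$, so it is uniform in $T$ only
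for $\lambda\geq1$. This is a severe restriction, as the weights tend to zero
when $\lambda>1$.

\medskip

Our purpose is to find the amount of weight decay which is really needed once
the output layer is unfrozen. We say that the SGM is \emph{stable} if
\begin{equation}\label{stable}
\sup_{T\geq0}\E\big[\norm{V(T)}_F^p\norm{W(T)}_F^p\big]<\infty
\quad\mbox{for all }p\geq1 .
\end{equation}
A \emph{model} consists of the dimensions, the distribution $\rho$, the
functions $l$ and $\sigma$, and a rule for drawing the batches, subject to
Assumption~\ref{ass} below. Given a class of models and
$0<\eta_W\leq\eta_V\leq1$, the \emph{critical weight decay} $\lambda_c$ is the
supremum of those $\lambda\in(0,1/\eta_V)$ for which some model of the class is
not stable. Convexity of $l$ always refers to its first argument.

\begin{thm}\label{main}
\begin{enumerate}[a)]
\item For the class of all models, $\lambda_c=1$.
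\item For the class of models with convex loss, there is an absolute constant
$\eta_0>0$ such that
$$
\big|\lambda_c-(\eta_W/2)^{1/3}\big|\leq\eta_W,
\qquad 0<\eta_W\leq\eta_0,\quad \eta_W\leq\eta_V\leq1 .
$$
\item For the class of models with convex loss in which $\sigma'$ has limits at
$\pm\infty$, we have
$$
\lambda_c=(1+o(1))\frac{\sqrt{\eta_V\eta_W}}{2}
$$
as the learning rates tend to zero with a fixed ratio.
\end{enumerate}
These statements remain true if the classes are restricted to models that draw
a new independent sample at each step. For the unrestricted classes, they also
remain true if \eqref{stable} is required for $p=1$ only.
\end{thm}

The main point is part~$(b)$. The exponent $1/3$ comes from the different ways
in which the two layers can grow. By convexity the output layer gains norm only
through the square of its step, which gives
$2\lambda\norm W_F^2\leq\eta_W\norm V_F^2$ at equilibrium, up to lower order
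terms. The hidden layer can be pushed outwards at first order, and only
satisfies $\lambda\norm V_F\leq\norm W_F$. These inequalities exclude large
weights when $2\lambda^3>\eta_W$. Most of the work consists in showing that both
can be asymptotically saturated along one attracting trajectory.

\medskip

Time-uniform moment bounds are usually derived from dissipativity, see e.g.\
\cite{RRT}. The closest result is due to Wang and Johansson \cite{WJ}, who bound
second moments for learning rates below a multiple of the dissipativity
constant, and check dissipativity for regularized ReLU and sigmoid classifiers.
The upper bound in Theorem~\ref{main}-$(c)$ is a layerwise version of this
argument, under a condition weaker than the near-homogeneity of \cite{Cai}. The
contribution of part~$(c)$ is the matching lower bound. The dissipativity
argument compares $u\sigma'(u)$ with $\sigma(u)$, which cannot be done in the
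setting of part~$(b)$. Regularization thresholds that do not vanish with the
learning rate are used for other purposes in \cite{GM}, for global convergence
with a fixed output layer, and in \cite{GNS}, for concentration around the
mean-field limit.

\medskip

On the side of instability, growth of the norm through squared steps is
familiar for scale-invariant networks \cite{vL}, local instability of the
constant-step subgradient method is studied in \cite{JL}, and infinite moments
caused by multiplicative noise appear in \cite{GSZ,HM}. The idea of prescribing
a cycle and then fitting a function to it is borrowed from counterexamples for
the heavy ball method \cite{LRP,GTD}. We are not aware of earlier results giving
the cube root law, or a sharp constant in Theorem~\ref{main}-$(c)$.

\medskip

We proceed as follows. Section~\ref{s2} contains the setting. In
Section~\ref{s3} we prove the upper bounds and the resulting generalization
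bounds. The lower bounds for general activations and for softplus are obtained
in Sections~\ref{s4} and~\ref{s5}, see Propositions~\ref{cube} and \ref{soft}.
Section~\ref{s6} completes the proof of Theorem~\ref{main} and gives numerical
values.

\section{Preliminaries and notation}\label{s2}

We write $|\cdot|$ for the Euclidean norm, and $\norm\cdot_F$,
$\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Throughout,
$0<\eta_W\leq\eta_V\leq1$, $0<\lambda<1/\eta_V$, and
$$
a_V:=1-\lambda\eta_V,\qquad a_W:=1-\lambda\eta_W .
$$

\subsubsection*{SGM dynamics}

At time $t$ we are given a batch $(X_i^{(t)},Y_i^{(t)})_{1\leq i\leq k}$ of
independent samples of $\rho$, and we set
\begin{equation}\label{sgm}
V(t+1)=a_VV(t)-\eta_VG_V(t),\qquad W(t+1)=a_WW(t)-\eta_WG_W(t),
\end{equation}
where
$$
G_V(t):=\frac1k\sum_{i=1}^kX_i^{(t)}\big({\rm Diag}(\sigma'(u_i))W(t)g_i\big)^\top,
\qquad
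G_W(t):=\frac1k\sum_{i=1}^k\sigma(u_i)g_i^\top,
$$
with $u_i:=V(t)^\top X_i^{(t)}$ and
$g_i:=\nabla_1l\big(W(t)^\top\sigma(u_i),Y_i^{(t)}\big)$. This is a gradient step
for the batch loss penalized by $\lambda(\norm v_F^2+\norm w_F^2)/2$.

The upper bounds allow any dependence between successive batches. For the lower
bounds we take $k=1$ and use one of the following rules.
\begin{itemize}
\item[(F)] \emph{Fresh sampling}: the samples used at different times are
independent.
\item[(C$_N$)] \emph{Cyclic sampling}: an i.i.d.\ training set of size $N$ is
drawn once and read repeatedly in the same order.
\end{itemize}
The next conditions are those used in \cite{NP}, with $l\geq0$ in addition.

\begin{assumption}\label{ass}
\begin{itemize}
\item The distribution $\rho$ is supported in $\{(x,y):\max(|x|,|y|)\leq1\}$.
\item The loss $l\geq0$ is ${\cal C}^1$ and $1$-Lipschitz in each argument, and
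$l(y,y)=0$ for $|y|\leq1$.
\item The activation $\sigma$ is ${\cal C}^1$ and $1$-Lipschitz, and
$\sigma(0)=0$.
\item The entries of $V(0)$ and $W(0)$ are independent centered Gaussian
variables of variances $2/d$ and $2/d_{\rm out}$ respectively, independent of
the data.
\end{itemize}
\end{assumption}
Under these conditions we have
\begin{equation}\label{basic}
\norm{G_V(t)}_F\leq\norm{W(t)}_F,\qquad \norm{G_W(t)}_F\leq\norm{V(t)}_F,
\end{equation}
and, on the support of $\rho$,
\begin{equation}\label{range}
0\leq l(f(x,v,w),y)\leq1+\norm v_F\norm w_F .
\end{equation}
The Huber loss is $l(u,y)=H(u-y)$, where $H(z):=z^2/2$ for $|z|\leq1$ and
$H(z):=|z|-1/2$ otherwise.

\section{SGM moment bounds}\label{s3}

The following bounds hold pathwise. Since the initialization is Gaussian, each
of them implies \eqref{stable}.

\begin{prop}\label{upper}
Suppose that Assumption~\ref{ass} holds and that $l$ is convex.
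\begin{enumerate}[a)]
\item If $\eta_W\leq\gamma^2\lambda^3(2-\lambda\eta_W)$ for some
$\gamma\in(0,1)$, then for all $T\geq0$,
$$
\sqrt\gamma\,\norm{V(T)}_F\norm{W(T)}_F\leq\frac{2}{(1-\gamma)\lambda^2}
+e^{-(1-\gamma)\lambda\eta_WT}
\max\Big(\gamma\lambda\norm{V(0)}_F^2,\frac{\norm{W(0)}_F^2}{\lambda}\Big).
$$
\item If $\sigma'$ has limits at $\pm\infty$ and
$\eta_V\eta_W<\lambda^2(2-\lambda\eta_V)(2-\lambda\eta_W)$, then there are
$c,C>0$, depending only on $\sigma,d,\lambda,\eta_V,\eta_W$, such that for all
$T\geq0$,
$$
\norm{V(T)}_F\norm{W(T)}_F\leq C+Ce^{-cT}\big(\norm{V(0)}_F^2+\norm{W(0)}_F^2\big).
$$
\end{enumerate}
\end{prop}
\begin{Proof}
Let $\sv_t:=\norm{V(t)}_F^2$ and $\sw_t:=\norm{W(t)}_F^2$. Convexity gives
$\nabla_1l(u,y)\cdot(u-y)\geq l(u,y)\geq0$, hence
\begin{equation}\label{convex}
\nabla_1l(u,y)\cdot u\geq-1,\qquad |y|\leq1 .
\end{equation}
Therefore $\langle W(t),G_W(t)\rangle\geq-1$ for every activation, and
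\eqref{sgm}--\eqref{basic} yield
\begin{equation}\label{wrec}
\sw_{t+1}\leq a_W^2\sw_t+\eta_W^2\sv_t+2\eta_W .
\end{equation}
$a)$ By \eqref{basic} we have
$\sqrt{\sv_{t+1}}\leq a_V\sqrt{\sv_t}+(1-a_V)\sqrt{\sw_t}/\lambda$, so that
$\sv_{t+1}\leq a_V\sv_t+(1-a_V)\sw_t/\lambda^2$. Put
$$
\Gamma_t:=\max(\gamma\lambda\sv_t,\sw_t/\lambda),\qquad
\Gamma_*:=\frac2{(1-\gamma)\lambda^2}.
$$
The hypothesis reads $\eta_W^2\leq\gamma^2\lambda^2(1-a_W^2)$, and we have
$\lambda\eta_W\leq1-a_W^2$. Hence
$$
\gamma\lambda\sv_{t+1}\leq a_V\Gamma_t+(1-a_V)\gamma\Gamma_t,\qquad
\frac{\sw_{t+1}}\lambda\leq a_W^2\Gamma_t
+(1-a_W^2)\big(\gamma\Gamma_t+(1-\gamma)\Gamma_*\big).
$$
As $1-a_V$ and $1-a_W^2$ both belong to $[\lambda\eta_W,1]$, we get
$$
(\Gamma_{t+1}-\Gamma_*)^+\leq(1-(1-\gamma)\lambda\eta_W)(\Gamma_t-\Gamma_*)^+,
$$
and we conclude from $\sqrt{\gamma\sv_T\sw_T}\leq\Gamma_T$.

\medskip\noindent
$b)$ The functions $\sigma'(u)$ and $\sigma(u)/u$ have the same limits at
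$\pm\infty$. Thus, for any $\epsilon>0$ there is $D$ such that
$|u\sigma'(u)-\sigma(u)|\leq\epsilon|u|+D$ on $\real$. By \eqref{convex},
$$
\langle V(t),G_V(t)\rangle\geq-1-\big(\epsilon\sqrt{\sv_t}+D\sqrt d\big)\sqrt{\sw_t}
\geq-\epsilon(\sv_t+\sw_t)-D',
$$
with $D':=1+D^2d/(2\epsilon)$. Set $\lambda_V:=\lambda(2-\lambda\eta_V)$ and
$\lambda_W:=\lambda(2-\lambda\eta_W)$, choose $b$ such that
$\eta_V/\lambda_W<b<\lambda_V/\eta_W$, and let
$L_t:=\sv_t/\eta_V+b\,\sw_t/\eta_W$. Expanding $\sv_{t+1}$ and using
\eqref{basic} and \eqref{wrec}, we find
$$
L_{t+1}-L_t\leq-(\lambda_V-b\eta_W-2\epsilon)\sv_t
-(b\lambda_W-\eta_V-2\epsilon)\sw_t+2D'+2b .
$$
For small $\epsilon$ both brackets are positive, so that
$L_{t+1}\leq(1-c)L_t+2D'+2b$ for some $c\in(0,1)$, which gives the claim.
\end{Proof}
The proof of part~$(b)$ also covers ReLU, for which $u\sigma'(u)=\sigma(u)$.
Inserting Proposition~\ref{upper} in the arguments of \cite{NP} removes the
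dependence of their generalization bounds on the training time.

\begin{corollary}\label{gen}
In either case of Proposition~\ref{upper}, the constant
$B:=\sup_T\E[\norm{V(T)}_F^2\norm{W(T)}_F^2]^{1/2}$ is finite, and the
following bounds hold for all $T\geq0$ and $n\geq1$.
\begin{enumerate}[a)]
\item If $(X_i,Y_i)_{1\leq i\leq n}$ is independent of the initialization and of
the batches, then $\E[|\varepsilon_{\rm gen}(n,T)|]\leq(1+B)/(2\sqrt n)$.
\item If $d_{\rm in}+d_{\rm out}\geq5$ then, without independence,
$\E[|\varepsilon_{\rm gen}(n,T)|]\leq C(1+B)n^{-1/(d_{\rm in}+d_{\rm out})}$,
where $C$ depends only on $d_{\rm in}+d_{\rm out}$.
\end{enumerate}
\end{corollary}
\begin{Proof}
$a)$ Condition on the weights and use \eqref{range}, together with the fact that
the standard deviation of a random variable is at most half of its range.

\noindent
$b)$ The map $(x,y)\mapsto l(f(x,v,w),y)$ is $(1+\norm v_F\norm w_F)$-Lipschitz.
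Hence
$|\varepsilon_{\rm gen}(n,T)|\leq(1+\norm{V(T)}_F\norm{W(T)}_F){\cal W}_2(\rho,\rho_n)$,
where $\rho_n$ is the empirical measure and ${\cal W}_2$ is the Wasserstein
distance. By \cite[Theorem~1]{FG}, we have
$\E[{\cal W}_2^2(\rho,\rho_n)]\leq C^2n^{-2/(d_{\rm in}+d_{\rm out})}$ for
measures supported in a fixed ball in dimension at least $5$. It remains to
apply the Cauchy--Schwarz inequality.
\end{Proof}
Without convexity, the condition $\lambda\geq1$ that follows from \cite{NP}
cannot be weakened.

\begin{prop}\label{nonconvex}
Every model is stable if $\lambda\geq1$. If $\lambda<1$, there is a model with a
one-point data distribution in which $\norm{V(T)}_F\norm{W(T)}_F$ grows
exponentially with positive probability.
\end{prop}
\begin{Proof}
If $\lambda\geq1$, then $\max(\norm{V(t)}_F,\norm{W(t)}_F)$ is nonincreasing by
\eqref{basic}. If $\lambda<1$, take all dimensions equal to $1$, $\sigma(u)=u$
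and $\rho=\delta_{(1,0)}$. The positive matrix
$\left(\begin{smallmatrix}a_W&\eta_W\\ \eta_V&a_V\end{smallmatrix}\right)$ has row
sums greater than $1$, so it has an eigenvalue $r>1$ with a positive eigenvector
$(\omega,1/\omega)$. For small $\delta>0$ there is a smooth $1$-Lipschitz
function $\psi\geq0$, supported in $(1/r,r)$, with $\psi'=-1$ on
$[1,(1+\delta)^2]$. Let $l(u,y):=\sum_{t\geq0}r^{2t}\psi(r^{-2t}(u-y))$. If
$(W(t),V(t))$ lies componentwise between $r^t(\omega,1/\omega)$ and
$(1+\delta)r^t(\omega,1/\omega)$, then $\nabla_1l=-1$ and the SGM step is
multiplication by the above matrix. The same property therefore holds at time
$t+1$, and it has positive probability at time $0$.
\end{Proof}

\section{General activation functions}\label{s4}

In this section $d_{\rm in}=d_{\rm out}=1$ and $d=2$, and the testing set is
independent of the initialization and of the batches. Note that the activation
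in the next result does not depend on $\lambda$, $\eta_V$, $\eta_W$.

\begin{prop}\label{cube}
Let $l$ be the Huber loss, and let $\rho$ be uniform on
$\{(1,0),(-1,0),(0,0)\}$.
\begin{enumerate}[a)]
\item There is a $1$-Lipschitz function $\sigma\in{\cal C}^\infty(\real)$ with
$\sigma(0)=0$ such that, whenever
\begin{equation}\label{below}
2\lambda^3<\eta_W(1-\lambda\eta_W-4\lambda^2),
\end{equation}
the SGM is not stable under {\rm(F)}, and under {\rm(C$_2$)} we have
$$
\sup_T\E\big[\norm{V(T)}_F\norm{W(T)}_F\big]
=\sup_T\E\big[|\varepsilon_{\rm gen}(n,T)|\big]=\infty,\qquad n\geq1 .
$$
\item There is an increasing function $\sigma$ with the same regularity for
which these conclusions hold whenever $\lambda=c\,\eta_W^{1/3}$ with
$0<c<1/2$, and $\eta_W$ is small enough in terms of $c$.
\end{enumerate}
\end{prop}

In the proof the inputs alternate between $1$ and $-1$, and the two neurons
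follow the same expanding cycle of period two with opposite phases. Indices $j$
are taken modulo $2$. A \emph{profile} for $(\lambda,\eta_V,\eta_W)$ consists of
$r>1$ and $\omega_0,\omega_1,\nu_0,\nu_1>0$ such that the numbers
$$
s_j:=\frac{r\omega_{j+1}-a_W\omega_j}{\eta_W\nu_j},\qquad
q_j:=\frac{r\nu_{j+1}-a_V\nu_j}{\eta_V\omega_j}
$$
satisfy
\begin{equation}\label{profile}
|s_j|<1,\qquad 0<|q_j|<1,\qquad 2r\omega_0\omega_1<a_W(\omega_0^2+\omega_1^2).
\end{equation}
The profile is \emph{monotone} if $s_0,q_0>0$ and $s_1,q_1<0$.

\begin{lemma}\label{exist}
A profile exists under \eqref{below}. A monotone profile exists under the
conditions of Proposition~\ref{cube}-$(b)$.
\end{lemma}
\begin{Proof}
All conditions are open, so it suffices to satisfy them with $r=1$. Take
$\nu_0=1$ and $\omega_1=a_W\omega_0+\eta_W$. Then $s_0=1$ and
$\nu_1s_1=\lambda\omega_0(1+a_W)-a_W$. The last condition in \eqref{profile} is
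$a_W(\omega_1-\omega_0)^2>2\lambda\eta_W\omega_0\omega_1$, that is,
\begin{equation}\label{third}
a_W\eta_W(1-\lambda\omega_0)^2>2\lambda\omega_0(a_W\omega_0+\eta_W).
\end{equation}

Under \eqref{below} we have $\lambda<1/2$, and we choose $\nu_1=1$,
$\omega_0=\lambda$. Then $q_0=1$, $q_1=\lambda/\omega_1\in(0,1)$ and $|s_1|<1$.
The left-hand side of \eqref{third} is at least
$\eta_W(1-\lambda\eta_W-2\lambda^2)$ and the right-hand side is at most
$2\lambda^3+2\lambda^2\eta_W$, so \eqref{third} holds. A small increase of
$\omega_0$, with $\omega_1$ fixed, brings $s_0$ and $q_0$ into $(0,1)$.

For a monotone profile, choose $\nu_1=1/a_V$ and
$\omega_0=\lambda(1+a_V)/a_V$, so that $q_0=1$ and $q_1=0$. As $\eta_W\to0$ we
have $\omega_0\sim2\lambda$, uniformly in $\eta_V\leq1$. Hence $s_1\in(-1,0)$ for
small $\eta_W$, and the two sides of \eqref{third} are equivalent to $\eta_W$
and $8c^3\eta_W$, with $8c^3<1$. We increase $\omega_0$ slightly as before, and
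then increase $\nu_1$ slightly to make $q_1$ negative.
\end{Proof}
Given a function $\bar\sigma$, we set $\sigma_j(v):=\bar\sigma((-1)^jv)$ for
$v>0$, and
$$
F_j(w,v):=\big(a_Ww+\eta_W\sigma_j(v),\ a_Vv+\eta_Vw\sigma_j'(v)\big).
$$
This is the update of a neuron with input $(-1)^j$ when $\nabla_1l=-1$. A
profile prescribes one value and one slope of each $\sigma_j$. The curvatures
remain free, and we use them to make the cycle attracting.

\begin{lemma}\label{trap}
Fix a profile, and let $r_0>1$ be such that $r$ is an integer power of $r_0$.
There is a smooth function $\bar\sigma$ on $\real\setminus\{0\}$, with
$\bar\sigma(r_0u)=r_0\bar\sigma(u)$ and $\sup|\bar\sigma'|<1$, and with
$\bar\sigma'>0$ if the profile is monotone, which has the following property.
There are $\delta>0$ and arbitrarily small compact neighborhoods
$U_j\subset(0,\infty)^2$ of $(\omega_j,\nu_j)$ such that
\begin{equation}\label{negative}
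w\sigma_0(v)+w'\sigma_1(v')\leq-\delta,\qquad (w,v)\in U_0,\quad (w',v')\in U_1,
\end{equation}
and
\begin{equation}\label{incl}
F_j(U_j)\subset rU_{j+1},\qquad j=0,1 .
\end{equation}
Moreover, \eqref{incl} holds with the same $\bar\sigma,r,U_0,U_1$ for all
parameters in a neighborhood of $(\lambda,\eta_V,\eta_W)$.
\end{lemma}
\begin{Proof}
Let $I_0=I_1=(-1,1)$, or $I_0=(0,1)$ and $I_1=(-1,0)$ in the monotone case, so
that $s_j,q_j\in I_j$. There is a smooth function $\chi_j$, compactly supported
in $(r_0^{-1/2},r_0^{1/2})$, such that $\chi_j(1)=0$, $\chi_j'(1)=q_j-s_j$ and
$s_j+\chi_j'$ takes values in $I_j$, with any prescribed value of $\chi_j''(1)$.
Indeed, take for $\chi_j'$ a sufficiently narrow bump with the required value
and slope at $1$, plus two low bumps that cancel its integral on each side of
$1$. Define $\bar\sigma$ by
$$
\sigma_j(v):=s_jv+\sum_{i\in\mathbb Z}r_0^i\nu_j\,\chi_j\Big(\frac v{r_0^i\nu_j}\Big),
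\qquad v>0 .
$$
Then $\sigma_j(\nu_j)=s_j\nu_j$ and $\sigma_j'(\nu_j)=q_j$, hence
$F_j(\omega_j,\nu_j)=r(\omega_{j+1},\nu_{j+1})$. In addition,
$$
\omega_0\sigma_0(\nu_0)+\omega_1\sigma_1(\nu_1)
=\frac{2r\omega_0\omega_1-a_W(\omega_0^2+\omega_1^2)}{\eta_W}<0,
$$
which gives \eqref{negative} on small neighborhoods. The Jacobian of $F_j$ at
$(\omega_j,\nu_j)$ is
$$
J_j=\begin{pmatrix}a_W&\eta_Wq_j\\ \eta_Vq_j&b_j\end{pmatrix},
\qquad b_j:=a_V+\eta_V\omega_j\sigma_j''(\nu_j).
$$
We choose the curvatures so that
$$
b_1=\frac{\eta_V\eta_Wq_1^2}{a_W},\qquad
b_0=-\frac{a_W^2+2\eta_V\eta_Wq_0q_1}{b_1}.
$$
Then $J_1J_0$ has zero determinant and zero trace. Thus $(\omega_0,\nu_0)$ is a
fixed point of $(F_1/r)\circ(F_0/r)$ with nilpotent Jacobian, and in a suitable
norm this map sends every small closed ball $U_0$ around that point into the
interior of $U_0$. Taking for $U_1$ a sufficiently small compact neighborhood of
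$F_0(U_0)/r$, we obtain $F_j(U_j)\subset r\,{\rm int}(U_{j+1})$ for $j=0,1$. By
compactness, these inclusions persist under small changes of the parameters.
\end{Proof}

\noindent{\em Proof of Proposition~\ref{cube}.}
\emph{One profile.} Apply Lemma~\ref{trap}, and let $S$ be an integer power of
$r_0$ with $\delta S^2\geq1$. Writing $(W_i,V_i)$ for the weights of neuron $i$,
we say that the network is \emph{in position} $(S,j)$ if
$$
(W_1,V_1)\in SU_j,\qquad (W_2,-V_2)\in SU_{j+1}.
$$
Suppose that this holds, that $\sigma=\bar\sigma$ near $\pm V_1$ and $\pm V_2$,
and that the input is $(-1)^j$. By \eqref{negative} the output is
$$
W_1\sigma_j(V_1)+W_2\sigma_{j+1}(-V_2)\leq-\delta S^2\leq-1,
$$
so that $\nabla_1l=-1$. The SGM step applies $F_j$ to $(W_1,V_1)$ and $F_{j+1}$
to $(W_2,-V_2)$. These maps commute with multiplication by $S$, hence by
\eqref{incl} the new position is $(rS,j+1)$. In position $(S,j)$, the risk
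${\cal R}:=\int l(f(x,V,W),y)\rho(dx,dy)$ is at least $\delta S^2/6$.

\medskip\noindent
\emph{One activation for all parameters.} The set of triples
$(\lambda,\eta_V,\eta_W)$ that admit a profile is covered by countably many of
the neighborhoods given by Lemma~\ref{trap}, applied with $r_0=r$. List them as
$(O_i)_{i\geq1}$, together with their data $\bar\sigma_i,r_i,\delta_i,U_j^i$, in
such a way that each entry occurs infinitely often. Set $\sigma(u):=u/2$ on
$[-1,1]$, and suppose that $\sigma$ has been defined on $[-R,R]$ after $i-1$
stages.

Choose a large power $S_i$ of $r_i$, with $\delta_iS_i^2\geq1$, and let $\pi_i>0$
be the probability that the initialization is in position $(S_i,0)$ for the
$i$-th entry. Next, choose $T_i$ such that
$$
\pi_i\delta_iS_i^2r_i^{2T_i}\geq i .
$$
Let $[R',R'']$ be an interval whose interior contains the $v$-coordinates of the
sets $S_ir_i^tU_j^i$, $0\leq t\leq T_i$, with $R'$ proportional to $S_i$. Put
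$\sigma(u):=\bar\sigma_i(u)$ for $R'\leq|u|\leq R''$. Since
$|\bar\sigma_i(u)|\leq|u|\sup|\bar\sigma_i'|$, for $S_i$ large enough we have
$|\sigma(\pm R')-\sigma(\pm R)|<R'-R$. The two gaps can then be filled smoothly
with $|\sigma'|<1$, which completes stage $i$. If only monotone profiles are
used, the average slopes across the gaps are positive for large $S_i$, and we
can also keep $\sigma'>0$.

\medskip\noindent
\emph{Conclusion.} By Lemma~\ref{exist}, a triple as in the statement belongs to
$O_i$ for infinitely many $i$ with a common value $r_i=r$. For these $i$, if the
initial position is $(S_i,0)$ and the first $T_i$ inputs are $1,-1,1,\ldots$,
then ${\cal R}(T_i)\geq\delta_iS_i^2r^{2T_i}/6$.

Under (C$_2$) this sequence of inputs has probability at least $1/9$, so
$\E[{\cal R}(T_i)]\geq i/54$. With probability $3^{-n}$ all testing points equal
$(0,0)$, in which case $\varepsilon_{\rm gen}(n,T_i)={\cal R}(T_i)$. Under (F)
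the sequence has probability $3^{-T_i}$, so $\E[{\cal R}(T_i)^p]\geq6^{-p}i$ as
soon as $r^{2(p-1)}\geq3$. All claims now follow from \eqref{range}.
\hfill$\square$

\medskip

Under fresh sampling, the above proof only shows that moments of high order are
unbounded. At the cost of a factor $2$ in $\lambda$, and with an activation that
depends on the parameters, the trajectories themselves can be made to diverge.

\begin{prop}\label{fresh}
Let $0<c<1/2$, $\eta_V=\eta_W=\eta$ and $\lambda=c(\eta/2)^{1/3}$. Let
$l(u,y)=H(\min(u-y,0))$, and let $\rho$ be uniform on $\{(1,0),(-1,0)\}$. For
every sufficiently small $\eta$ there is a smooth activation satisfying
Assumption~\ref{ass} such that, under {\rm(F)}, $\norm{V(T)}_F\norm{W(T)}_F$ grows
exponentially with positive probability, and $\E[|\varepsilon_{\rm gen}(n,T)|]$
grows exponentially for every $n\geq1$.
\end{prop}
\begin{Proof}
Let $a:=1-\lambda\eta$. Conditions \eqref{profile} with $r=1/a$ coincide with the
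conditions with $r=1$ for the learning rate $\eta':=a\eta$ and the weight decay
$\lambda':=\lambda(1+a)/a$, since $1-\lambda'\eta'=a^2$. For small $\eta$ the pair
$(\lambda',\eta')$ satisfies \eqref{below}. By the proof of Lemma~\ref{exist},
there is thus a profile with $\nu_0=\nu_1=1$ and $ra>1$, and we may take
$\log r/\log a$ rational. Apply Lemma~\ref{trap} with a number $r_0$ of which
both $r$ and $a$ are integer powers, and let $\sigma=\bar\sigma$ outside a
bounded interval.

In position $(S,j)$ with $S$ large, the input $(-1)^j$ leads to $(rS,j+1)$ as
before. Since
$$
\omega_0\sigma_1(1)+\omega_1\sigma_0(1)
=\frac{r(\omega_0^2+\omega_1^2)-2a\omega_0\omega_1}{\eta}>0,
$$
the other input gives a positive output, provided that $U_0,U_1$ are small
enough. Its loss and gradient vanish, and it leads to position $(aS,j)$.

Start in position $(S_0,0)$ with $S_0$ large, which has positive probability. As
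long as $S_t\geq S_0$, the process $\log S_t$ is a random walk with mean step
$\frac12\log(ra)>0$. With positive probability we therefore have
$S_t\geq S_0(ra)^{t/4}$ for all $t$. On this event, one point of the support has
loss at least $\delta S_t^2/2$ and the other has loss zero. The testing set
consists only of the latter point with probability $2^{-n}$, and both claims
follow, the first one by \eqref{range}.
\end{Proof}

\section{Softplus activation function}\label{s5}

In this section $d_{\rm in}=d=2$, $d_{\rm out}=1$, $l$ is the Huber loss and
$\sigma(u)=\log((1+e^u)/2)$. The inputs are uniformly distributed on the unit
disc, and the labels are arbitrary in $[-1,1]$.

\begin{prop}\label{soft}
Fix $\mu\geq1$, an integer $m\geq1$ and $0<\gamma<m/(m+1)$, and let
$$
\eta_V=\mu h,\qquad \eta_W=h/\mu,\qquad \lambda=\gamma h/2,\qquad N=2m+2 .
$$
The following statements hold for all sufficiently small $h>0$.
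\begin{enumerate}[a)]
\item Under {\rm(C$_N$)}, $\E[\norm{V(T)}_F\norm{W(T)}_F]$ grows exponentially
along the multiples $T$ of $N$.
\item Under {\rm(F)}, the SGM is not stable.
\end{enumerate}
\end{prop}
\begin{Proof}
We first construct an expanding orbit for ReLU and the absolute loss with zero
labels, and then show that the SGM can follow it.

\medskip\noindent
\emph{Coordinates.} Write $\bar x:=(x_1,-x_2)$ for $x\in\real^2$, and represent
the neurons by
$$
\theta^1=(w^1,v^1):=(\mu^{1/2}W_1,\mu^{-1/2}V_1),\qquad
\theta^2=(w^2,v^2):=(-\mu^{1/2}W_2,\mu^{-1/2}\bar V_2),
$$
where the superscripts on $\theta,w,v$ are indices. The ReLU output at $x$ is
$w^1(v^1\cdot x)^+-w^2(v^2\cdot\bar x)^+$. Let $s$ be its sign, and define the
symmetric $3\times3$ matrices
$$
A(x):=\begin{pmatrix}0&x^\top\\ x&0\end{pmatrix},\qquad
M(x):={\rm Diag}(a_W,a_V,a_V)+hA(x).
$$
One step multiplies $\theta^1$ by $M(-sx)$ if $v^1\cdot x>0$, and $\theta^2$ by
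$M(s\bar x)$ if $v^2\cdot\bar x>0$. A neuron with negative preactivation is
multiplied by $M(0)$.

\medskip\noindent
\emph{Constants.} Let $\alpha:=\gamma(1+1/m)/\mu$ and $\beta:=\gamma(1+1/m)\mu$.
Since $\alpha\beta<1$, we can choose $\nu_1>0$ with
$\alpha<\nu_1^2<(1+\alpha)/(1+\beta)$. For small $\tau>0$ we have
$\tau+\alpha<\nu_1^2$, and there are $\nu_2,K>0$ such that
\begin{equation}\label{const}
(\tau+1+\beta)\nu_1^2+(\tau+\beta)\nu_2^2=\tau+1+\alpha<2K\nu_2<1+\nu_1^2 .
\end{equation}
Put $\nu:=(\nu_1,\nu_2)$ and
$$
b:=\big((\tau+1+\beta)\nu_1,(\tau+\beta)\nu_2\big),\quad
z:=m\big((0,2K)-b\big),\quad
Q:=A(b)-{\rm Diag}(1+\alpha,1+\beta,\beta).
$$
By \eqref{const} we have $z\cdot\nu>0$. As $z_1<0$, this forces $z_2>0$, so that
\begin{equation}\label{gate}
\bar z\cdot\nu<0<z\cdot\nu .
\end{equation}
Again by \eqref{const}, the positive vector $e:=(1,\nu_1,\nu_2)$ satisfies
$Qe=\tau e$. The symmetric matrix $Q$ is irreducible with nonnegative
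off-diagonal entries. By the Perron--Frobenius theorem, $\tau$ is its largest
eigenvalue and is simple.

\medskip\noindent
\emph{The orbit.} Let $x:=(\sqrt{1-K^2h^2},Kh)$, and consider the block of $N$
inputs
$$
\xi_*:=(\bar x,x,\ldots,\bar x,x,\ hz,\ h\bar z).
$$
We prescribe the following pattern, to be verified below. The sign at step
$t=0,\ldots,N-1$ is $(-1)^t$. Both neurons are active in the first $2m$ steps,
only the first one is active at $hz$, and only the second one at $h\bar z$. The
block then acts on the two neurons by
$$
P_1:=M(0)M(-hz)\big(M(x)M(-\bar x)\big)^m,\qquad
P_2:=M(-hz)M(0)\big(M(-\bar x)M(x)\big)^m .
$$
The product $P_2^\top$ is a cyclic rearrangement of $P_1$, hence $P_1$ and $P_2$
have exactly the same eigenvalues. Using $a_W=1-\gamma h^2/(2\mu)$,
$a_V=1-\gamma\mu h^2/2$, $x-\bar x=(0,2Kh)$ and
$A(x)A(\bar x)={\rm Diag}(1,1,0)+O(h)$, we get
$$
P_i=I+mh^2Q+O(h^3),\qquad i=1,2 .
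$$
For small $h$, both matrices therefore have the same simple real eigenvalue
$r=1+m\tau h^2+o(h^2)>1$, and their other eigenvalues have smaller modulus. The
spectral projections $\Pi_i$ associated with $r$ tend to $ee^\top/|e|^2$, and
there are eigenvectors $\theta_*^i=e+o(1)$.

Apply the successive factors of $P_i$ to $\theta_*^i$. Throughout the block both
neurons equal $e+o(1)$. Let $\Delta_t$ be the value of $w^1v^1_1-w^2v^2_1$ before
step $t$. After multiplying $\theta^2_*$ by a factor $1+o(1)$, we may assume that
$\Delta_0=h(1+\nu_1^2)$. A factor $M(\pm x)$ or $M(\pm\bar x)$ changes $wv_1$ by
$\pm h(1+\nu_1^2)+o(h)$, hence $\Delta_t=(-1)^th(1+\nu_1^2)+o(h)$ for $t<2m$. At
these steps both preactivations are $\nu_1+o(1)>0$, and the output is
$$
\sqrt{1-K^2h^2}\,\Delta_t-(-1)^tKh\,(w^1v_2^1+w^2v_2^2)
=(-1)^th\,(1+\nu_1^2-2K\nu_2)+o(h).
$$
By \eqref{const} it has sign $(-1)^t$. In the last two steps the prescribed
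activities, and hence the signs, follow from \eqref{gate}. This verifies the
pattern, with all preactivations and outputs nonzero.

\medskip\noindent
\emph{Perturbation.} Fix a small $h$ and write $\theta_*:=(\theta_*^1,\theta_*^2)$.
For a block $\xi\in(\real^2)^N$, let $P(\xi)$ be the $6\times6$ matrix obtained
from the same pattern. It is polynomial in $\xi$, and $P(\xi_*)=P_1\oplus P_2$.
The softplus function satisfies
$$
|\sigma(u)-u^+|\leq\log2,\qquad |\sigma'(u)-{\bf 1}_{\{u>0\}}|\leq e^{-|u|}.
$$
Let $S$ be large, and let $\theta/S$ and $\xi$ lie in small fixed neighborhoods
of $\theta_*$ and $\xi_*$. By induction over the $N$ steps of the SGM started at
$\theta$, the preactivations and outputs have the prescribed signs and are of
order $S$ and $S^2$ respectively, $\nabla_1l$ equals the sign of the output, and
each step differs from the ReLU step by $O(1)$. Thus the block maps $\theta$ to
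$P(\xi)\theta+O(1)$. If $\xi_j$ denotes the $j$-th block of inputs and
$\hat\theta_j:=\theta(jN)/(Sr^j)$, we obtain
\begin{equation}\label{block}
\hat\theta_{j+1}=r^{-1}P(\xi_j)\hat\theta_j+O(S^{-1}r^{-j})
\end{equation}
as long as $\hat\theta_j$ and $\xi_j$ stay in these neighborhoods.

Let $\Pi:=\Pi_1\oplus\Pi_2$. The matrix $P(\xi_*)/r$ is the identity on the range
of $\Pi$ and has spectral radius less than $1$ on its kernel. Choose a norm with
$\norm\theta=\max(\norm{\Pi\theta},\norm{(I-\Pi)\theta})$ in which it contracts
the kernel by a factor $c<1$. Distances between blocks are measured by the
largest distance between corresponding inputs. A random block is within
$\delta\leq1$ of any given block of points of the closed disc with probability at
least $(\delta^2/4)^N$.

\medskip\noindent
$a)$ Here $\xi_j=\xi$ for all $j$, and \eqref{block} gives
$$
\norm{\hat\theta_{j+1}-\theta_*}\leq\norm{\hat\theta_j-\theta_*}
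+C|\xi-\xi_*|+CS^{-1}r^{-j}.
$$
Fix $S$ large and $\delta$ small. For any $J\geq1$, if
$\norm{\hat\theta_0-\theta_*}\leq\delta$ and $|\xi-\xi_*|\leq\delta/J$, then
$\hat\theta_j$ stays close to $\theta_*$ for $j\leq J$. Therefore
$\E[\norm{V(JN)}_F\norm{W(JN)}_F]\geq c'J^{-2N}r^{2J}$, with $c'>0$ independent
of $J$.

\medskip\noindent
$b)$ We correct the two neutral directions by a small feedback, in the spirit of
\cite{OGY}. For $u\in\real^2$, let $\xi^u$ be the block $\xi_*$ with its last two
inputs multiplied by $1+u_1$ and $1+u_2$. Then
$$
P(\xi^u)=(P_1+u_1B_1)\oplus(P_2+u_2B_2),\qquad B_i=-h^2A(z)+O(h^3).
$$
Since $e^\top A(z)e=2z\cdot\nu>0$, we have $\Pi_iB_i\theta_*^i\neq0$, provided
that $h$ was taken small enough. For $\theta$ near $\theta_*$, the map
$u\mapsto r^{-1}\Pi P(\xi^u)\theta$ is thus an affine bijection onto the range of
$\Pi$, with uniformly Lipschitz inverse. Its value at $u=0$ is $\Pi\theta$. Let
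$$
U:=\big\{\theta:\ \norm{\Pi\theta-\theta_*}\leq\delta^2,\
\norm{(I-\Pi)\theta}\leq\delta\big\}.
$$
For small $\delta$ and $\theta\in U$ there is a unique $u(\theta)=O(\delta^2)$
such that $r^{-1}\Pi P(\xi^{u(\theta)})\theta=\theta_*$. Take $S\geq\delta^{-3}$.
If $\hat\theta_j\in U$ and $\xi_j$ is within $\delta^3$ of $\xi^{u(\hat\theta_j)}$,
then \eqref{block} yields
$$
\norm{\Pi\hat\theta_{j+1}-\theta_*}=O(\delta^3),\qquad
\norm{(I-\Pi)\hat\theta_{j+1}}\leq c\delta+O(\delta^2),
$$
so that $\hat\theta_{j+1}\in U$ if $\delta$ is small enough. Under (F), such a
block occurs with conditional probability at least $\pi:=(\delta^6/4)^N$. Since
$\hat\theta_0\in U$ with positive probability, we get
$$
\E\big[\norm{V(JN)}_F^p\norm{W(JN)}_F^p\big]\geq c_p(\pi r^{2p})^J,\qquad J\geq1,
$$
with $c_p>0$. This is unbounded for $p$ large enough.
\end{Proof}

\section{Critical values}\label{s6}

\noindent{\em Proof of Theorem~\ref{main}.}
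$a)$ This is Proposition~\ref{nonconvex}.

\noindent
$b)$ Let $\lambda_*:=(\eta_W/2)^{1/3}$. For
$\lambda=\lambda_*\pm\eta_W=\lambda_*(1\pm2\lambda_*^2)$ we have
$$
2\lambda^3=\eta_W\big(1\pm6\lambda_*^2+O(\lambda_*^4)\big).
$$
For small $\eta_W$, the lower value therefore satisfies \eqref{below} and
Proposition~\ref{cube}-$(a)$ applies. The upper value satisfies
$\lambda^3(2-\lambda\eta_W)>\eta_W$. The left-hand side of this inequality is
increasing on $(0,1/\eta_V)$, so Proposition~\ref{upper}-$(a)$ applies to all
$\lambda\geq\lambda_*+\eta_W$.

\noindent
$c)$ Let $h:=\sqrt{\eta_V\eta_W}$ and $\epsilon\in(0,1)$. For small learning
rates the condition of Proposition~\ref{upper}-$(b)$ holds at
$\lambda=(1+\epsilon)h/2$, and by monotonicity at all larger
$\lambda<1/\eta_V$. Proposition~\ref{soft}, with $\gamma=1-\epsilon$ and $m$
large, gives $\lambda_c\geq(1-\epsilon)h/2$.

\noindent
Each lower bound was proved under fresh sampling for some $p$, and under cyclic
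sampling for $p=1$, which gives the last assertions of the theorem.
\hfill$\square$

\medskip

The simulations of \cite{NP} use $\eta_V=\eta_W=0.01$ and $\lambda=0.1$. For
these learning rates, the explicit conditions in Propositions~\ref{upper},
\ref{nonconvex} and \ref{cube}-$(a)$ give the values in Table~\ref{tab}.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|}
\hline
Loss & Activation & Critical weight decay\\
\hline
arbitrary & arbitrary & $\lambda_c=1$\\
convex & arbitrary & $0.164\leq\lambda_c\leq0.172$\\
convex & $\sigma'$ has limits at $\pm\infty$ & $\lambda_c\leq0.0051$\\
\hline
\end{tabular}
\caption{Critical weight decay for $\eta_V=\eta_W=0.01$.}\label{tab}
\end{table}

At $\lambda=0.1$, the first moment bound of \cite{NP} grows like $1.009^{2T}$.
For the Huber loss and softplus, the moments are in fact bounded in $T$. On the
other hand, at the same parameters and with the same loss, no time-uniform bound
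on the expected absolute generalization error holds for all activations allowed
by Assumption~\ref{ass}.

\medskip

Our lower bounds concern the worst case and rely on events that may have very
small probability, so they do not describe a typical run. We have also not
determined the sharp constants when fresh sampling and $p=1$ are imposed
together. For convex losses, general activations and equal learning rates,
Propositions~\ref{upper} and \ref{fresh} show that this threshold lies between
$(1/2-o(1))(\eta/2)^{1/3}$ and $(1+o(1))(\eta/2)^{1/3}$.

\end{document}
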